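# Greedy introduction of variables in Horn formulae can lose a nearly linear factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Horn formula can be shortened by repeatedly replacing a set of shared premises with a new variable. Liberatore's algorithm chooses the sets greedily, and is known to return size 19 on a formula where 18 is possible. The loss can be almost the largest possible. Some acyclic single-head formulae with at most $N$ variables are reduced to size $O(N\log N)$ by one sequence of replacements, while the algorithm stops at size $\Omega(N^2/\log^6 N)$. The bound also holds when the best of all sets is chosen, and when size-reducing replacements are planned and committed in rounds of length up to a small constant times $N/\log N$. No definite Horn rewriting that keeps the introduced variables repairs the damage. The same gap holds, on other formulae, for replacing the most frequent pair. These formulae are obtained probabilistically; explicit ones give a factor $N^{1-\varepsilon}$.

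## 1 Introduction

Forgetting variables may enlarge a formula. Liberatore [Lib20] proposes to recover space by introducing other variables, and gives an algorithm for doing so on Horn formulae. Its basic step, $\mathrm{newvar}$, gives a name to a set of premises and substitutes the name wherever the set occurs. The algorithm looks for a set that saves many literals, names it and starts again.

The result is not always minimal. The counterexample in [Lib20] ends at size 19, while two other calls to $\mathrm{newvar}$ reach 18. Exact minimization is NP-hard, so some loss is expected. How much is lost, and whether a more careful greedy choice would help, is left open.

Doing nothing provides a term of comparison. A single-head formula with $N$ variables has size at most $N^2$, and every formula containing these variables has size at least $N$. Returning the input is therefore within a factor $N$ of the optimum. This article shows that the greedy algorithm can be off by $\Omega(N/\log^7 N)$. Its worst-case guarantee is at most polylogarithmically better than that of doing nothing.

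The closest earlier bounds are about circuits. Find et al. [FGJ+13] separate circuits of unions from circuits of disjoint unions by a factor $\Omega(\sqrt N/\log^2 N)$. Calls to $\mathrm{newvar}$ only build disjoint unions, so they can miss the shortest formula by this factor. Boyar and Find [BF13] compare circuits of disjoint unions with parity circuits, and derive a limit for all heuristics that avoid cancellation. In both cases the small circuit is out of reach of every sequence of replacements. Here the small formula is reachable, and the whole loss comes from the choice of the sets.

Similar replacements are used in many areas. Auxiliary variables in Horn minimization are studied by Bhattacharya et al. [BDMT10]. In satisfiability they are introduced by bounded variable addition [MHB12, PSH26]. Paar [Paa97] builds circuits by repeatedly naming the most frequent pair of inputs. Raghunathan et al. [RCBN22] show that this rule, applied to monomials, may introduce arbitrarily more variables than necessary. No polynomial ratio against the best sequence of replacements appears to be known for the algorithms considered here.

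The contributions and their order are as follows. First, Section 3 defines a class of greedy runs that includes the algorithm of [Lib20], its exhaustive variant, and variants that approximate or look ahead. Second, Section 4 gives an upper and a lower bound on size, and Section 5 builds a formula to which both apply. Third, Section 6 proves that saving much with few variables on this formula rules out a short final result. The bounds on greedy runs follow. Fourth, Section 7 proves the same gap for the most frequent pair. Proofs are in Appendix A.

## 2 Preliminaries

Formulae are sets of non-tautological definite Horn clauses. The clause $B\to x$ has body $B$, a possibly empty set of variables, and head $x$. Bodies are counted once per clause, even if they coincide as sets. The size $|F|$ of a formula is its number of literal occurrences. Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

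A formula is *single-head* if its clauses have distinct heads. Its graph has an arc from each variable of a body to the corresponding head. The formula is *acyclic* if this graph is. It is *flat* if it is single-head and no head occurs in a body. Flat formulae are acyclic.

Two formulae are *common equivalent* if they have the same consequences on their shared variables [Lib20]. An *extension* of $F$ is a definite Horn formula that contains all variables of $F$ and is common equivalent to it. It may have cycles and repeated heads. An extension of an extension of $F$ is an extension of $F$.

Let $P$ be a nonempty subset of some body of $F$. The *call* $\mathrm{newvar}(P,F)$ creates a variable $z$, turns every body $B\supseteq P$ into $(B\setminus P)\cup\{z\}$ and adds the clause $P\to z$. The result is an extension of $F$ [Lib20, Section 8].

## 3 Greedy runs

The *gain* of a call, or of a sequence of calls, is the decrease in size it produces. A call is *shortening* if its gain is positive. For example, the call on $\{a,b,c,d\}$ turns $\{abcde\to x,\ abcdf\to y\}$ into $\{abcd\to z,\ ze\to x,\ zf\to y\}$. Its gain is one.

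**Lemma 1.** *A call on a set $P$ contained in $f$ bodies of a single-head formula has gain $\gamma=(f-1)(|P|-1)-2$. If it is shortening, then $f|P|\le 8\gamma$.*

The algorithm **minimize** of [Lib20] finds the intersection of two bodies with the largest gain. It stops if this gain is not positive. Otherwise, it tries to improve the set by intersecting it with further bodies, makes the call and repeats. The exhaustive variant mentioned in the same article tries all sets. Both fall under the following definition, however ties are broken.

**Definition 1.** A *greedy run with lookahead $b$ and slack $\lambda\ge1$* is a sequence of shortening calls divided into rounds of at most $b$ calls, with two properties.

- The gain of each round is at least $1/\lambda$ of the best gain obtainable at its start by $b$ or fewer consecutive shortening calls, each on the intersection of two bodies.
- The run ends only when no intersection of two bodies gives a shortening call.

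The calls of the run may be on arbitrary sets. Intersections of two bodies only fix the standard to meet. The two algorithms above have $b=\lambda=1$. An algorithm that repeatedly commits to the best sequence of at most $b$ shortening calls has lookahead $b$ and slack one.

Every new variable stands for a set of premises. Let $F$ be flat and $Y$ the set of variables in its bodies. The *unfolding* $U(x)$ is $\{x\}$ if $x\in Y$. It is the body of $x$ in $F$ if $x$ is a head of $F$. It is $\bigcup_{x'\in P}U(x')$ if $x$ is created by a call on $P$.

**Lemma 2.** *Let $G$ be obtained from a flat formula $F$ by calls. Then $G$ is single-head and acyclic. For each of its clauses $B\to x$, the sets $U(x')$ with $x'\in B$ partition $U(x)$. Moreover, for every variable $x$ of $G$:*

1. *if $S\subseteq Y$, then $G\cup S\models x$ if and only if $U(x)\subseteq S$;*
2. *the graph of $G$ has exactly one path from $y\in Y$ to $x$ if $y\in U(x)$, and none otherwise.*

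## 4 Two bounds on size

Some formulae are shortened by working upwards from small sets, as in the fast Walsh–Hadamard transform. In a binary tree every internal node has two children. The *trace* of a set on a node is its intersection with the leaves below that node. If the bodies have few different traces, each trace can be named once and reused.

**Lemma 3.** *Let the $M$ clauses of a flat formula be partitioned into classes, each with a set of binary trees such that:*

- *the leaves of these trees are distinct variables and include all body variables of the class;*
- *the sibling of every leaf is a leaf;*
- *of two sibling leaves, each body of the class contains both or neither, and no body outside the class contains both.*

*Let $\tau$ be the number of distinct nonempty traces of the bodies of a class on an internal node, summed over all classes and all internal nodes of their trees. If each body meets at most $\mu$ trees of its class, some sequence of shortening calls on pairs of variables reaches size at most $3\tau+(\mu+1)M$.*

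In the other direction, sets that have little in common are expensive to name. The next lemma is the argument of Nechiporuk, Mehlhorn and Pippenger for Boolean sums [Meh79, Pip80], adapted to Horn formulae with cycles and to outputs that come in groups.

**Lemma 4.** *Let $C_1,\dots,C_n$ be subsets of a set of variables $Y$ such that no $\kappa$ variables all belong to $\rho$ of them, where $\kappa\ge2$. Let $H$ be a definite Horn formula whose bodies have total size $L$. Let $Z_1,\dots,Z_n$ be disjoint sets of variables. Suppose that every $z\in Z_p$ has a set $U(z)\subseteq C_p$ such that, for all $S\subseteq Y$, $H\cup S\models z$ holds if and only if $U(z)\subseteq S$. Then*
$$\sum_{p}\Big|\bigcup_{z\in Z_p}U(z)\Big|\ \le\ \kappa\rho L+\kappa\sum_p|Z_p|.$$

## 5 The formula

The clauses of the formula come in twins. The first twins, taken together, are easy by Lemma 3. So are the second twins. The intersections of twins are hard by Lemma 4. Nothing in the formula requires naming these intersections, but they offer by far the largest immediate gain.

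### 5.1 Crossing pairs

A row of a Boolean matrix is identified with the set of columns where it is one. A *rectangle* is an all-one submatrix, and its *area* is its number of entries.

**Definition 2.** Two symmetric $n\times n$ Boolean matrices $A^1,A^2$ are a *crossing pair* with parameters $\sigma\ge1$, $a\ge1$, $0<\delta\le1$ and $2\le k\le n$ if:

1. each $A^i$ has a binary tree with leaves $[n]$ on which its rows have at most $\sigma n$ distinct nonempty traces, summed over all nodes including the leaves;
2. every rectangle of $A^1$ or $A^2$ has area at most $an$;
3. the entrywise conjunction $A^1\wedge A^2$ has at least $\delta n^2$ ones and no $k\times k$ rectangle.

Hard matrices that are conjunctions of several easy ones appear in the work of Katz [Kat12] and Sergeev [Ser14]. A crossing pair has only two factors, and the factors themselves must have no large rectangles. Two constructions follow. The first uses an idea of Pudlák and Rödl [PR04]: restricting the inner product to a set that has small intersections with subspaces.

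**Lemma 5.** *For all large $d$, there is a crossing pair with $n=2^d$, $\sigma=2(d+1)$, $a=1$, $\delta=1/4$ and $k=d^2$.*

The second combines Reed–Solomon codes with the norm graphs of Kollár, Rónyai and Szabó [KRS96].

**Lemma 6.** *Fix $t\ge2$. For every large prime $\ell$ and $m=\ell^t$, a crossing pair with $n=m^t$, $\sigma=tm$, $\delta=m^{-2}$ and $a=k=(t!+t+1)^t$ can be built in time polynomial in $n$.*

### 5.2 Twin clauses

The intersection of twins is made attractive by copying the columns. Twins use the same copies, while any other two clauses share few. The copies are assigned by a design, as in Nisan and Wigderson [NW94].

**Lemma 7.** *Let $n\ge2$, $u=\lceil\log n\rceil$ and $w\ge u$. There are sets $D_1,\dots,D_n\subseteq[v]$ of size $w$, any two sharing at most $u$ elements, with $v=w\lceil 12w/u\rceil$. If $w$ is prime, such sets with $v=w^2$ can be built in time polynomial in $n$ and $w$.*

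Fix a crossing pair, a slack $\lambda\ge1$ and sets $D_p$ as in the lemma, where
$$w\ \ge\ 256\,\lambda a u/\delta. \tag{1}$$
For every $q\in[n]$ and $c\in[v]$ take a variable $y_{q,c}$ and two *markers* $y^1_{q,c}$ and $y^2_{q,c}$. The formula is
$$F=\{B^i_p\to h^i_p \mid p\in[n],\ i\in\{1,2\}\},$$
where
$$B^i_p=\{y_{q,c},\,y^i_{q,c}\mid A^i(p,q)=1,\ c\in D_p\}.$$
It is flat and has at most $N=5nv$ variables. The two clauses of index $p$ are twins. Their shared premises are
$$C_p=B^1_p\cap B^2_p=\{y_{q,c}\mid A^1(p,q)=A^2(p,q)=1,\ c\in D_p\}.$$
Let $\Gamma=\sum_p|C_p|$. Definition 2 and (1) give
$$\Gamma\ \ge\ \delta n^2w\ \ge\ 256\,\lambda a u n^2. \tag{2}$$

The markers are needed because a call changes every body that contains its set. A call on $\{y_{q,c},y^i_{q,c}\}$ changes only one side, and allows the two sides to be shortened independently.

**Lemma 8.** *The formula $F$ has the following properties.*

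1. *Some sequence of shortening calls on pairs reduces it to size at most $2\sigma N$.*
2. *If a set $P$ is contained in $f$ of its bodies, not all of the same index $p$, then $f|P|\le4aun$.*
3. *No $ku$ variables all belong to $k$ of the sets $C_p$.*

## 6 Size after greedy introduction

A new variable shared by clauses of different indexes saves at most $4aun$ literals. A new variable shared by twins may save much more, but it names part of a hard set. The following theorem turns this into an inequality. It does not depend on how the calls are chosen, and they need not be shortening.

**Theorem 1.** *Let $G$ be obtained from the formula $F$ of Section 5.2 by $s$ calls of total gain $g$. Every extension $H$ of $G$ satisfies*
$$|H|\ \ge\ \frac{g-4aun\cdot s}{k^2u}.$$

Greedy runs make the numerator large.

**Lemma 9.** *Consider a greedy run on $F$ with slack $\lambda$ and lookahead at most $n$. The formula it ends with, and every extension of that formula, has size at least $n^2/k^2$.*

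The crossing pair of Lemma 5 gives the main result.

**Theorem 2.** *For every constant $\lambda\ge1$ there is $\theta>0$ such that, for infinitely many $N$, some flat formula with at most $N$ variables has the following properties.*

- *A sequence of shortening calls reduces it to size $O(N\log N)$.*
- *Every greedy run with slack $\lambda$ and lookahead at most $\theta N/\log N$ ends at size $\Omega(N^2/\log^6N)$. Every extension of its final formula obeys the same lower bound.*

In particular, **minimize** and its exhaustive variant can be off by a factor $\Omega(N/\log^7N)$. This holds against the best sequence of calls, and hence against the shortest extension.

The limit on lookahead is nearly tight for these formulae. Each call adds a clause, so the good sequence has $O(N\log N)$ calls. A search over all sequences of that length would find a short formula.

The crossing pair of Lemma 6 gives explicit formulae, and tolerates a polynomial slack.

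**Theorem 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for infinitely many $N$, a flat formula with at most $N$ variables and the following properties can be built deterministically in time polynomial in $N$.*

- *A sequence of shortening calls reduces it to size at most $N^{1+\varepsilon}$.*
- *Every greedy run with slack at most $N^\eta$ and lookahead at most $N^{1-\varepsilon}$ ends at size at least $N^{2-\varepsilon}$. Every extension of its final formula obeys the same lower bound.*

## 7 The most frequent pair

The good sequence only names pairs of variables. This suggests that the mistake is to prefer large sets. The *frequent-pair algorithm* [Paa97] has no such preference. It repeatedly makes a call on two variables that occur together in the largest number of bodies, as long as this number is at least two. It may also stop as soon as the call is not shortening; what follows holds either way.

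Transposing the formula defeats this algorithm. The twins are now variables instead of clauses. The formula $F^T$ has a clause for each $q\in[n]$ and $c\in[v]$, with head $h_{q,c}$ and body
$$\{x^i_p,\ x^i_{p,c}\mid i\in\{1,2\},\ p\in[n],\ A^i(p,q)=1,\ c\in D_p\}.$$
The variables $x^i_{p,c}$ are the markers. This formula is flat and has at most $2n+2nw+nv\le N$ variables.

**Lemma 10.** *Some sequence of shortening calls on pairs reduces $F^T$ to size at most $2\sigma N$. If $kv\le n$ and $n\ge4$, the frequent-pair algorithm on $F^T$ ends at size at least $n^2/k^2$, however ties are broken.*

**Theorem 4.** *For infinitely many $N$, some flat formula with at most $N$ variables is reduced to size $O(N\log N)$ by shortening calls on pairs, while the frequent-pair algorithm ends at size $\Omega(N^2/\log^6N)$. For every $\varepsilon>0$, the same holds with sizes $N^{1+\varepsilon}$ and $N^{2-\varepsilon}$ for formulae built deterministically in polynomial time.*

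## 8 Conclusions

The results have three consequences for the introduction of variables.

- The worst-case ratio of **minimize** on single-head formulae is between $\Omega(N/\log^7N)$ and $N$. Finding the best set exactly does not remove the lower bound, even though that search is given for free.
- The loss cannot be repaired by a later phase that outputs a definite Horn extension, even an optimal one. On these formulae, some of the introduced variables have to be forgotten before a short definite Horn formula can be reached.
- A sequence of calls on pairs is a cancellation-free circuit. Its number of binary gates equals the size of the formula up to a constant factor and an additive $O(N)$. Theorem 4 therefore puts Paar's heuristic a nearly linear factor away from the best cancellation-free circuit.

The bounds are asymptotic and the constants are large, so they do not predict behavior on small or typical formulae. They do not cover algorithms that undo earlier calls. Whether interleaving forgetting with introduction gives a better guarantee is not settled here. Neither is the exact power of the logarithm in the ratio of **minimize**.

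## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Each of the $f$ bodies loses $|P|-1$ literals, and the new clause has $|P|+1$. This gives $\gamma$. If $\gamma\ge1$, both $f-1$ and $|P|-1$ are positive integers, so their sum is at most their product plus one. Hence
$$f|P|\le2(f-1)(|P|-1)+2=2\gamma+6\le8\gamma.\qquad\square$$

**Proof of Lemma 2.** The proof is by induction on the calls. The head $z$ added by a call on $P$ is new. A path $x\to z\to x'$ after the call corresponds to an arc $x\to x'$ before it, so no cycle is created.

Since $P$ is contained in a body, the unfoldings of its elements are disjoint. They therefore partition $U(z)$. Replacing $P$ with $z$ in a body merges some parts of a partition, which remains a partition.

The variables of $Y$ are not heads, and every other variable is the head of exactly one clause. The two numbered claims follow from the partition property by induction along a topological order of $G$. $\square$

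### A.2 Proofs of Section 4

**Proof of Lemma 3.** Traces always refer to the bodies as they are in the initial formula. A nonempty trace on an internal node is *frequent* if at least four bodies of the class have it, and *rare* otherwise. A variable *lies below* a node if its unfolding consists of leaves below that node.

The classes are processed one at a time, and the internal nodes of each tree are processed after their children. The following condition is established when a node $X$ is processed.

> Every frequent trace $T$ on $X$ has a representative: a variable created for this class whose unfolding is $T$. In every body of the class with trace $T$, the representative is the only variable lying below $X$.

If the children of $X$ are leaves, the only possible nonempty trace consists of both. A call on them is made if this trace is frequent.

Otherwise, both children are internal. The nonempty restrictions of a frequent trace $T$ to the children are frequent. If only one is nonempty, its representative also serves for $T$. If both are, a call is made on their two representatives. This call does not change a body with a different frequent trace on $X$, since such a body does not contain both. It may change a body with a rare trace, but only by shortening its part below $X$. The condition follows.

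Every call is on a pair contained in at least four bodies, and is shortening by Lemma 1. It only involves variables below the node being processed, so it does not disturb disjoint subtrees. The original clauses outside the class are not changed: they never contain two sibling leaves, and so they never receive a representative of this class.

It remains to count. Fix a body of the class. Right after $X$ is processed, the number of its variables below $X$ is at most one plus the number of internal nodes in the subtree of $X$ on which its trace is rare. This is clear if its trace on $X$ is empty or frequent. If the trace is rare, it follows by adding the bounds for the two children, a leaf contributing at most one.

A rare trace belongs to at most three bodies. The original clauses therefore end with total size at most $(\mu+1)M$ plus three times the number of rare traces. Each frequent trace adds at most one clause, of size at most three. The total is at most $3\tau+(\mu+1)M$. $\square$

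**Proof of Lemma 4.** For every variable $x$, let
$$\nu(x)=\{y\in Y\mid H\cup(Y\setminus\{y\})\not\models x\}.$$
Then $\nu(z)=U(z)$ for $z\in Z_p$, and $\nu(y)\subseteq\{y\}$ for $y\in Y$. Call $x$ *large* if $|\nu(x)|\ge\kappa$ and *small* otherwise. The variables of $Y$ are small.

If $H\cup C_p\models x$, then $\nu(x)\subseteq C_p$. A large variable is therefore entailed by $H\cup C_p$ for fewer than $\rho$ indexes $p$.

The sum in the claim counts the pairs $(p,y)$ such that $y\in U(z)$ for some $z\in Z_p$. The small variables $z$ account for at most $\kappa\sum_p|Z_p|$ pairs.

For any other pair, some large variable $x$ with $y\in\nu(x)$ is entailed by $H\cup C_p$. Take the first such $x$ derived by forward chaining from $C_p$. It is not in $C_p$, because it is large. It is therefore derived by a clause $B\to x$ whose body has been derived before. Some $x'\in B$ has $y\in\nu(x')$, as otherwise $H\cup(Y\setminus\{y\})$ would entail $B$ and $x$. By the choice of $x$, this variable $x'$ is small. Charge $(p,y)$ to the occurrence of $x'$ in this clause.

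A charged occurrence is in a clause with a large head, which leaves fewer than $\rho$ values for $p$. Its variable is small, which leaves fewer than $\kappa$ values for $y$. At most $\kappa\rho L$ pairs are charged. $\square$

### A.3 Proofs of Section 5

**Proof of Lemma 5.** Rows and columns are indexed by $\mathbb F_2^d$. Let $\pi$ be a random permutation of this space. For affine subspaces $V,W$ with $|V||W|\le n$,
$$\Pr\big[\,|\pi(V)\cap W|\ge k\,\big]\le\binom{|V|}{k}\Big(\frac{|W|}{n}\Big)^k\le\frac1{k!}.$$
An affine subspace is spanned by at most $d+1$ points, so there are at most $2^{2d(d+1)}$ pairs $V,W$. For $k=d^2$ and large $d$, this number is less than $k!$. Fix a permutation with $|\pi(V)\cap W|<k$ for all such pairs.

Let $(\beta_1,\beta_2)$ be the most frequent value of $(\langle p,q\rangle,\langle\pi p,\pi q\rangle)$. Set $A^1(p,q)=1$ if $\langle p,q\rangle=\beta_1$, and $A^2(p,q)=1$ if $\langle\pi p,\pi q\rangle=\beta_2$. Both matrices are symmetric, and their conjunction has at least $n^2/4$ ones.

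*Traces.* The nodes at height $j$ in the tree of $A^1$ are obtained by fixing the last $d-j$ bits of the column. The trace of row $p$ on such a node is determined by the first $j$ bits of $p$ and by the inner product of its other bits with the fixed ones. Each of the $d+1$ heights contributes at most $2^{d-j}2^{j+1}=2n$ traces. The tree of $A^2$ is built in the same way from the bits of $\pi q$.

*Rectangles.* Write $\dim S$ for the dimension of the affine hull of $S$. If the inner product is constant on a nonempty $S\times T$, every difference of two elements of $S$ is orthogonal to every difference of two elements of $T$. Hence $\dim S+\dim T\le d$ and $|S||T|\le n$. This gives $a=1$ for both matrices.

If $S\times T$ is a rectangle of both, then
$$(\dim S+\dim\pi S)+(\dim T+\dim\pi T)\le2d.$$
One bracket is at most $d$, say the first. The affine hulls $V$ of $S$ and $W$ of $\pi S$ satisfy $|V||W|\le n$. Therefore $|S|\le|\pi(V)\cap W|<k$. $\square$

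**Proof of Lemma 6.** Let $\mathrm{Nm}:\mathbb F_m\to\mathbb F_\ell$ be the norm. The theorem of [KRS96] states that the graph on $\mathbb F_m$ joining distinct $x,y$ with $\mathrm{Nm}(x+y)=1$ contains no complete bipartite graph $K_{t,t!+1}$. With $\Delta=t!+t+1$, this implies:

> $(*)$ If $\mathrm{Nm}(x+y)$ is constant on $X\times X'$, then $|X|<\Delta$ or $|X'|<\Delta$.

Indeed, two sets of size $\Delta$ contain disjoint subsets of sizes $t$ and $t!+1$, which settles the value one. The other nonzero values reduce to it by scaling, since the norm is multiplicative and onto. The value zero forces $x=-y$.

Rows and columns are indexed by the $m^t$ polynomials of degree less than $t$ over $\mathbb F_m$. Fix distinct points $\xi_1,\dots,\xi_{2t}$. A polynomial is determined by its values on any $t$ of them. The *color* of $(p,q)$ is the vector of the $2t$ values $\mathrm{Nm}(p(\xi_j)+q(\xi_j))$. Let $\beta$ be the most frequent of the $\ell^{2t}=m^2$ colors.

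Set $A^1(p,q)=1$ if the color of $(p,q)$ agrees with $\beta$ in the first $t$ positions, and $A^2(p,q)=1$ if it does in the last $t$. The matrices are symmetric and computable in polynomial time. Their conjunction has at least $n^2/m^2$ ones.

*Traces.* Identify each polynomial with its values on $\xi_1,\dots,\xi_t$. A block of height $j$ is a set of columns obtained by fixing the last $t-j$ of these values. For $j\ge1$, it splits into $m$ blocks of height $j-1$; realize this split by $m-1$ binary nodes. The trace of a row on the block is either empty or determined by the first $j$ values of the row. Each of these nodes has therefore at most $m^j$ nonempty traces. With the leaves, the total is at most $n+t(m-1)n\le tmn$. The same holds for $A^2$ with the other $t$ points.

*Rectangles.* Let $S_j$ and $T_j$ be the sets of values at $\xi_j$ of the polynomials in $S$ and $T$. If $S\times T$ is a rectangle of $A^1$, then $(*)$ gives $|S_j||T_j|\le\Delta m$ for $j\le t$. Hence $|S||T|\le\Delta^tn$, and likewise for $A^2$.

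If $S\times T$ is a rectangle of both, one of $S_j$ and $T_j$ has fewer than $\Delta$ elements for each of the $2t$ positions. The same side is the small one in at least $t$ positions. That side has fewer than $\Delta^t$ polynomials. $\square$

**Proof of Lemma 7.** Take $n$ independent random words of length $w$ over an alphabet of size $\lceil12w/u\rceil$. Two of them agree in at least $u$ positions with probability at most
$$\binom wu\Big(\frac u{12w}\Big)^u\le\Big(\frac e{12}\Big)^u<4^{-u}\le n^{-2}.$$
For some choice, no two words do. Let $D_p$ be the set of pairs (position, letter) of the $p$-th word.

If $w$ is prime, take instead the graphs of $n$ distinct polynomials of degree less than $u$ over $\mathbb F_w$. There are $w^u\ge n$ such polynomials, and two agree on fewer than $u$ points. $\square$

**Proof of Lemma 8.**

1. Apply Lemma 3 with a class for each $i\in\{1,2\}$. The class has a tree for every $c\in[v]$: the tree of $A^i$, with each leaf $q$ given the children $y_{q,c}$ and $y^i_{q,c}$. The markers $y^i_{q,c}$ do not occur outside the class. The nonempty traces on internal nodes come from nonempty traces of rows of $A^i$, so $\tau\le2v\sigma n$. With $M=2n$ and $\mu=w\le v$, the size reached is at most $6\sigma vn+4vn\le2\sigma N$.

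2. Let $Q$ be the set of columns $q$ that appear in the variables of $P$. Since $P$ is contained in bodies of two different indexes, at most $u$ values of $c$ appear. A body has at most two variables for each $(q,c)$, so $|P|\le2u|Q|$. For each $i$, the indexes $p$ with $P\subseteq B^i_p$ form a rectangle of $A^i$ with $Q$. Therefore $f|Q|\le2an$, and $f|P|\le4aun$.

3. Since $k\ge2$, variables common to $k$ of the sets $C_p$ involve at most $u$ values of $c$. If there are $ku$ of them, they involve at least $k$ columns. This gives a $k\times k$ rectangle of $A^1\wedge A^2$, a contradiction. $\square$

### A.4 Proofs of Section 6

**Proof of Theorem 1.** Let $Y$ be the set of body variables of $F$. For every head $z$ of $G$, let $Y_z$ be the set of variables of $Y$ in its body. Let $O_z$ be the set of heads of $F$ reachable from $z$ in the graph of $G$. If $z$ is itself a head of $F$, then $O_z=\{z\}$.

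By Lemma 2, the occurrences in the bodies of $F$ correspond one-to-one to the paths in $G$ from $Y$ to the heads of $F$. Group these paths by the head of their first arc. The sets $O_z\times Y_z$ then partition the set of pairs $(h^i_p,y)$ with $y\in B^i_p$.

The bodies of $F$ thus have total size $\sum_z|O_z||Y_z|$. Those of $G$ have total size at least $\sum_z|Y_z|$, and $G$ has at least as many heads as $F$. Hence
$$g\ \le\ \sum_{z\text{ new}}(|O_z|-1)\,|Y_z|.$$

The terms with $|O_z|\le1$ are not positive. If $O_z$ contains heads of two different indexes, its term is at most $4aun$ by Lemma 8(2). Every other new variable has $O_z=\{h^1_p,h^2_p\}$ for some $p$. Let $Z_p$ be the set of these variables for the index $p$, and let $s'=\sum_p|Z_p|$.

For $z\in Z_p$, the term is $|Y_z|$, and $Y_z\subseteq U(z)\subseteq C_p$. For a fixed $p$ the sets $Y_z$ are disjoint, because of the partition above. Therefore
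$$g\ \le\ 4aun\,(s-s')+\sum_p\Big|\bigcup_{z\in Z_p}U(z)\Big|.$$

For $S\subseteq Y$, the clause $S\to z$ is over variables shared by $G$ and $H$. By common equivalence and Lemma 2, $H\cup S\models z$ holds if and only if $U(z)\subseteq S$. By Lemma 8(3), Lemma 4 applies with $\kappa=ku$ and $\rho=k$. It bounds the last sum by $k^2u|H|+kus'$. Since $ku\le4aun$, it follows that $g\le4aun\cdot s+k^2u|H|$. $\square$

**Proof of Lemma 9.** Suppose that some shortening calls of total gain at most $\Gamma/16$ have been made on $F$. By Lemma 1, they removed at most $\Gamma/2$ occurrences from the bodies of the original clauses. The twins still share at least $\Gamma/2$ variables in total, so two twins share at least $\Gamma/(2n)$. The call on their intersection gains at least $\Gamma/(2n)-3$. By (2), this is at least $\Gamma/(4n)$.

Let $b\le n$ be the lookahead, and consider a point between rounds where the total gain is at most $\Gamma/32$. From there, calls as above could be made until either $b$ have been made or the total gain exceeds $\Gamma/16$. They would gain at least
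$$\min\Big(\frac{b\Gamma}{4n},\ \frac{\Gamma}{32}\Big)\ \ge\ \frac{b\Gamma}{32n}.$$
The run therefore does not end at this point. Its next round gains at least $b\Gamma/(32n\lambda)$ with at most $b$ calls.

Let $G$ be the formula after the first round that brings the total gain $g$ above $\Gamma/32$. The number of calls made until then satisfies $s\le32n\lambda g/\Gamma$. By (2),
$$4aun\cdot s\ \le\ \frac{128\,\lambda aun^2}{\Gamma}\,g\ \le\ \frac g2 .$$
By Theorem 1, every extension of $G$ has size at least
$$\frac{g}{2k^2u}\ \ge\ \frac{\Gamma}{64k^2u}\ \ge\ \frac{n^2}{k^2}.$$
The final formula of the run and all its extensions are extensions of $G$. $\square$

**Proof of Theorem 2.** Take the pair of Lemma 5, so that $u=d$. Let $w=\lceil1024\lambda d\rceil$, which satisfies (1), and take the first design of Lemma 7. Then $v=\Theta(\log n)$ and $N=\Theta(n\log n)$.

Lemma 8(1) reaches size at most $2\sigma N=O(N\log N)$. Lemma 9 applies up to lookahead $n=\Theta(N/\log N)$, and gives size at least $n^2/d^4=\Omega(N^2/\log^6N)$. $\square$

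**Proof of Theorem 3.** Fix $t\ge8$ with $t>14/\varepsilon$. Take the pair of Lemma 6 and $\lambda=m$. Let $w$ be the least prime satisfying (1), and take the second design of Lemma 7. The construction takes polynomial time.

Since $w=O(m^3\log m)$, it holds $v=O(m^6\log^2m)$, and $m^t\le N\le m^{t+7}$ for large $m$. Lemma 8(1) reaches size at most $2tmN$, which is at most $N^{1+\varepsilon}$ for large $m$.

Lemma 9 applies up to slack $m\ge N^\eta$, where $\eta=1/(t+7)$, and up to lookahead $n\ge N^{1-7/t}\ge N^{1-\varepsilon}$. Since $k$ is constant, its bound is $\Omega(N^{2-14/t})$. This is at least $N^{2-\varepsilon}$ for large $m$. $\square$

### A.5 Proofs of Section 7

**Proof of Lemma 10.** For the upper bound, apply Lemma 3 with a class for each $c$. The class has two trees: that of $A^i$ for $i=1,2$, with each leaf $p$ given the children $x^i_p$ and $x^i_{p,c}$. The matrices are symmetric, so their columns have the same traces as their rows. Discarding the indexes $p$ with $c\notin D_p$ does not increase the number of nonempty traces. Hence $\tau\le2v\sigma n$. With $\mu=2$ and $M=nv$, the size reached is at most $9\sigma vn\le2\sigma N$.

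For the lower bound, suppose that all calls made so far are on twins $\{x^1_p,x^2_p\}$. Let $z_p$ be the variable created for the twins of index $p$, and assign it the same index. A pair of twins not yet replaced occurs in $|C_p|$ bodies. Every other pair occurs in at most $un$ bodies:

- variables of different indexes $p,p'$ occur together only in the clauses $(q,c)$ with $c\in D_p\cap D_{p'}$;
- a marker occurs in at most $n$ bodies;
- $z_p$ and $x^i_p$ are never in the same body;
- twins already replaced occur together only in $x^1_px^2_p\to z_p$.

Let $I=\{p : |C_p|>un\}$. By induction, the algorithm begins by replacing the twins of the indexes in $I$, in some order. These calls are shortening, so they are made under either stopping rule. Let $G'$ be the set of clauses with heads $h_{q,c}$ at the end of this phase. It is flat.

A call never increases the number of bodies containing a given pair of existing variables. The clauses $x^1_px^2_p\to z_p$ with $p\in I$ are therefore never changed again. Removing them from the final formula leaves a formula $H'$ obtained from $G'$ by calls.

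Let $Y=\{z_p\mid p\in I\}$. Let $H$ be $H'$ with all other body variables of $G'$ added as unit clauses. The bodies of $H$ have total size at most $|H'|$. By Lemma 2 applied to $G'$, for $S\subseteq Y$ the entailment $H\cup S\models h_{q,c}$ holds if and only if $S$ contains
$$E_{q,c}=\{z_p\mid p\in I,\ y_{q,c}\in C_p\}.$$

By Lemma 8(3), no $k$ variables all belong to $ku$ of these sets. Apply Lemma 4 to them, with the singleton groups $\{h_{q,c}\}$, $\kappa=k$ and $\rho=ku$:
$$\Gamma-un^2\ \le\ \sum_{p\in I}|C_p|\ =\ \sum_{q,c}|E_{q,c}|\ \le\ k^2u|H'|+knv.$$
Since $knv\le n^2$ and $\Gamma\ge256un^2$, it follows that $|H'|\ge n^2/k^2$. $\square$

**Proof of Theorem 4.** Use the parameters in the proof of Theorem 2 with $\lambda=1$, and those in the proof of Theorem 3. In the first case $kv=O(\log^3n)$. In the second, $kv=O(m^6\log^2m)$ and $n\ge m^8$. In both, $kv\le n$ for large $n$. Lemma 10 gives the same bounds $2\sigma N$ and $n^2/k^2$ that are evaluated in those proofs. $\square$
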